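# Early Stopping Versus Ridge Regression Out of Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali, Kolter and Tibshirani showed that gradient flow on least squares, stopped at time $1/\lambda$, has at most $1.6862$ times the risk of ridge regression with penalty $\lambda$. For out-of-sample prediction their proof needs an isotropic prior on the true coefficients, and they asked whether the bound holds for a fixed coefficient vector. This paper proves that it does for Gaussian features with any covariance, under any one of three conditions. Two of these are explicit and allow every sample size. The third allows every dimension and every large sample size $n$, provided ridge amplifies the label noise by at most $n^{1/4}$ and $\lambda$ is not exponentially small. With none of the three conditions, the ratio is at most $16/e^2$, and at most $3/2$ when the stopping time is tuned. Under covariate shift the original bound fails, and $16/e^2$ is the exact constant for shifts that preserve the principal axes.

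## 1 Introduction

Stopping an optimizer early and penalizing the norm of its output are two standard ways to prevent overfitting. Least squares is the basic model in which to ask how much test error the first can lose against the second. Both methods apply a function to the eigenvalues of the sample covariance, so their in-sample risks can be compared one eigenvalue at a time. Test error is measured with the population covariance, which does not commute with the sample covariance, and that comparison is then unavailable. This paper recovers it for Gaussian features, with its exact constant

$$C_*=\max_{x>0}\left(\frac{(1+x)(1-e^{-x})}{x}\right)^2=1.6859\ldots$$

[1] proves that gradient flow at time $1/\lambda$ is within this factor of ridge, rounded there to $1.6862$, for estimation risk and in-sample risk. It obtains the same bound for prediction risk after averaging over an isotropic prior, and its Remark 8 leaves open the case of a fixed coefficient vector. [2] takes up that question for random designs with independent subgaussian coordinates and is the closest earlier work. Its constant is unspecified and depends on a bound for the signal-to-noise ratio. It either assumes a symmetric prior or compares a high-probability bound with an expectation. [3] gives upper and lower bounds for general spectral filters that are sharp up to constant factors for these two methods, and [4] gives large-sample deterministic approximations to the risks of spectral filters. This paper compares the two expected risks directly, with small explicit constants, for every coefficient vector and noise level.

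The proof has three parts. First, deleting one column of the design expresses the bias exactly through chord slopes of a scalar function. Second, a scalar inequality shows that the constant $C_*$ can fail only if too much population variance sits on sample eigenvalues near $\lambda$. Third, a random matrix inequality rules this out. Column deletion is a standard tool, used for regression in [5], and the cancellation of cross terms by sign symmetry appears in [2, 6]. The result is the following.

**Theorem 1.** *For Gaussian features and any fixed coefficient vector, the prediction risk of gradient flow at time $1/\lambda$ is at most $C_*$ times that of ridge, provided that $\lambda$ is not too small, or the dimension is at most $4n/5$, or $n$ is large and ridge is not badly unstable. In every case the ratio is at most $16/e^2$, and some stopping time makes it at most $3/2$.*

Subsection 2.3 states the conditions exactly. The constant $C_*$ is not proved outside them.

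## 2 Results

### 2.1 Background on Gaussian matrices

**Proposition 2** ([7], [8]).

1. *If a function $F$ of $n$ independent variables changes by at most $1$ when one variable is changed, then $P(|F-EF|>t)\le 2e^{-2t^2/n}$.*
2. *For independent standard Gaussians $h_i$, real numbers $a_i$ and an absolute $c>0$,*
$$P\Big(\Big|\sum_i a_i(h_i^2-1)\Big|>t\Big)\le 2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_i a_i^2},\frac{t}{\max_i|a_i|}\Big\}\Big).$$

**Proposition 3** (Gordon's inequality, in the form of [9]). *Let $G\in\mathbb R^{n\times q}$, $h'\in\mathbb R^n$ and $h\in\mathbb R^q$ have independent standard Gaussian entries, and let $\mathcal E\subset\mathbb R^q$ be compact. For every $t$,*
$$P\Big(\min_{\|u\|=1}\max_{w\in\mathcal E}u^TGw<t\Big)\le 2P\Big(\min_{\|u\|=1}\max_{w\in\mathcal E}\big(\|w\|\,u^Th'+h^Tw\big)\le t\Big).$$

Two facts from linear algebra are also needed. By interlacing, adding $zz^T$ to a matrix $M\succeq0$ lowers $\operatorname{tr}(I+M)^{-j}$ by an amount in $[0,1]$. Also, if $z_b$ is column $b$ of $Z$ and $K_b=ZZ^T-z_bz_b^T$, the Schur complement formula gives

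$$t\,[(tI+Z^TZ)^{-1}]_{bb}=\frac1{1+z_b^T(tI+K_b)^{-1}z_b},\qquad t>0. \tag{1}$$

The next theorem is the random matrix inequality. Its proof uses the leave-one-out identities behind the Marchenko–Pastur equation. Define

$$g(\mu)=\frac{\mu(6-\mu)}{(\mu+2)^3}.$$

**Theorem 4.** *For every $\varepsilon>0$ there are $c>0$ and $n_1$ such that the following holds for $n\ge n_1$. Let $X$ have independent columns $x_b\sim N(0,\theta_bI_n)$ with $\theta_b>0$. Put $\Theta=\operatorname{diag}(\theta_b)$ and $S=X^TX$, and suppose that*
$$\operatorname{tr}\Theta\le \exp(n^{1/4}),\qquad E\operatorname{tr}[\Theta S(I+S)^{-2}]\le n^{1/4}.$$
*Delete any one column, obtaining $X',\Theta',S'$. With probability at least $1-\exp(-cn^{1/3})$,*
$$\operatorname{tr}[\Theta'g(S')]\le 1+\varepsilon\big(1+\operatorname{tr}[\Theta'S'(I+S')^{-2}]\big).$$

*Proof.* It suffices to take $\varepsilon$ small and prove the bound with $O(\varepsilon)$ in its place. Constants in $O(\cdot)$ are absolute. The constant $c$ may depend on $\varepsilon$ and change from line to line.

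**Step 1: leave-one-out estimates.** Let $Z$ be any matrix with independent columns $z_b\sim N(0,\vartheta_bI_n)$, where $\sum_b\vartheta_b\le\exp(n^{1/4})$. Put

$$R=(I+ZZ^T)^{-1},\qquad U=(I+Z^TZ)^{-1},\qquad \tau_j=E\operatorname{tr}R^j,$$

and assume $\tau_2\ge n^{2/3}$. Define the deterministic quantities

$$\rho=\frac{\tau_2}{\tau_1},\qquad \rho'=\frac{\tau_3}{\tau_2},\qquad \omega_b=\frac1{1+\vartheta_b\tau_1},$$
$$\Delta=\sum_b\omega_b(1-\omega_b),\qquad \bar V=\frac{\rho}{\tau_1}\sum_b(1-\omega_b)^2.$$

Both $\rho$ and $\rho'$ lie in $(0,1]$.

Fix $b$ and let $q_j=z_b^T(I+K_b)^{-j}z_b$. Equation (1) and its first two derivatives at $t=1$ give $U_{bb}=1/(1+q_1)$ and

$$\alpha_b:=(U-U^2)_{bb}=\frac{q_2}{(1+q_1)^2},\qquad \gamma_b:=(U^2-U^3)_{bb}=\frac{q_3}{(1+q_1)^2}-\frac{q_2^2}{(1+q_1)^3}.$$

The difference $\operatorname{tr}R^j-\operatorname{tr}U^j$ is constant, so replacing a row of $Z$ changes $\operatorname{tr}R^j$ by at most $1$. Proposition 2(1) gives

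$$|\operatorname{tr}R^j-\tau_j|\le\varepsilon\tau_2/4,\qquad j=1,2,3, \tag{2}$$

except with probability $\exp(-cn^{1/3})$. Deleting column $b$ moves these traces by at most $1$. Apply Proposition 2(2) conditionally on $K_b$, using $\operatorname{tr}(I+K_b)^{-2j}\le\operatorname{tr}(I+K_b)^{-2}$. Outside an event $\mathcal B_b$ of probability at most $\exp(-cn^{1/3})$, this gives $|q_j-\vartheta_b\tau_j|\le\varepsilon\vartheta_b\tau_2$ for $j=1,2,3$. Therefore

$$\begin{aligned}
1-U_{bb}&=1-\omega_b+O(\varepsilon)\,\omega_b(1-\omega_b),\\
\alpha_b&=\rho\,\omega_b(1-\omega_b)\,(1+O(\varepsilon)),\\
\gamma_b&=\rho\,\omega_b(1-\omega_b)\,(\rho'-\rho+\rho\omega_b+O(\varepsilon)).
\end{aligned} \tag{3}$$

The left sides of (3) always lie in $[0,\|z_b\|^2]$, and the right sides are $O(n\vartheta_b)$. By Cauchy–Schwarz and the bound on $\sum_b\vartheta_b$,

$$E\sum_b(1+\vartheta_b)(\|z_b\|^2+n\vartheta_b)\mathbf 1_{\mathcal B_b}\le\exp(-cn^{1/3}).$$

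Markov's inequality now gives an event $\mathcal G$ of probability at least $1-\exp(-cn^{1/3})$ with two properties. On it (2) holds, and (3) may be summed over all $b$, with or without the weights $\vartheta_b$, at an additional cost of $O(\varepsilon)$.

**Step 2: summation.** The unweighted sums of the left sides of (3) are $n-\operatorname{tr}R$, $\operatorname{tr}(R-R^2)$ and $\operatorname{tr}(R^2-R^3)$. The first two give the deterministic relations

$$\sum_b(1-\omega_b)=n-\tau_1+O(\varepsilon)(\Delta+\tau_1),\qquad \frac{\rho\Delta}{\tau_1}=1-\rho+O(\varepsilon). \tag{4}$$

In the third, drop the nonnegative term $\rho\omega_b$ and divide by $\tau_1$. This gives $\rho(1-\rho')\ge(1-\rho)(\rho'-\rho)-O(\varepsilon)$, which rearranges to

$$\rho'-\rho\le\rho(1-\rho)+O(\varepsilon).$$

For the weighted sums use $\vartheta_b\omega_b=(1-\omega_b)/\tau_1$. On $\mathcal G$,

$$\sum_b\vartheta_b\alpha_b=\bar V+O(\varepsilon)(1+\bar V) \tag{5}$$

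and

$$\sum_b\vartheta_b\gamma_b\le\bar V(\rho'-\rho)+\frac{\rho^2\Delta}{\tau_1}+O(\varepsilon)(1+\bar V)\le(1+\bar V)\big(\rho(1-\rho)+O(\varepsilon)\big).$$

Since $\rho(1-\rho)\le1/4$,

$$\sum_b\vartheta_b(4\gamma_b-\alpha_b)\le1+O(\varepsilon)\Big(1+\sum_b\vartheta_b\alpha_b\Big). \tag{6}$$

**Step 3: many small eigenvalues.** Let $\tau(s)=E\operatorname{tr}(I+XX^T/s)^{-2}$. This function is continuous and increases to $n$. Suppose $\tau(2)\ge n^{2/3}$. Deleting a column can only increase the trace, so Steps 1 and 2 apply to $Z=X'/\sqrt2$. The left side of (6) is then $\operatorname{tr}[\Theta'g(S')]$. Also $\sum_b\vartheta_b\alpha_b=\operatorname{tr}[\Theta'S'(2I+S')^{-2}]$, so the theorem follows.

**Step 4: a spectral gap.** Otherwise choose $s>2$ with $\tau(s)=n^{2/3}$, and apply Steps 1 and 2 to $Z=X/\sqrt s$. By hypothesis,

$$E\sum_b\vartheta_b\alpha_b=E\operatorname{tr}[\Theta S(sI+S)^{-2}]\le n^{1/4},$$

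so (5) gives $\bar V=O(n^{1/4})$. On the other hand, (4) gives

$$\bar V=\frac\rho{\tau_1}\Big(\sum_b(1-\omega_b)-\Delta\Big)=\frac{n\rho^2}{\tau_2}+O(1).$$

Hence $\rho^2=O(n^{-1/12})$. By (4), $\Delta\ge\tau_1/(2\rho)$. In particular $\tau_1=o(\Delta)$ and $\Delta\ge n^{2/3}$.

Let $Z'=X'/\sqrt s$, and omit the deleted column from the remaining sums. The square root of the least eigenvalue of $Z'Z'^T$ is the first min–max in Proposition 3, with $\mathcal E=\{w:\sum_bw_b^2/\vartheta_b\le1\}$. In the second min–max choose

$$w_b=\frac{(1-\omega_b)h_b}{N},\qquad N^2=\tau_1\sum_b\omega_b(1-\omega_b)h_b^2.$$

This $w$ lies in $\mathcal E$. By the arithmetic–geometric mean inequality, the second min–max is at least

$$h^Tw-\|h'\|\,\|w\|\ge \frac AN,\qquad A=\frac12\Big(\sum_b(1-\omega_b^2)h_b^2-\|h'\|^2\Big).$$

By (4), $EA=\Delta(1/2+O(\varepsilon)+o(1))$. The coefficients of $A$ are bounded by $1$, and their squares sum to $O(n+\Delta)$. Proposition 2(2) shows that $A\ge\Delta/3$ and $N^2\le2\tau_1\Delta$, except with probability $\exp(-cn^{1/3})$. In that case $A/N\ge1/(6\sqrt\rho)>\sqrt6$.

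By Proposition 3, every eigenvalue of $X'X'^T$ is at least $6$ with the required probability. Since $g(0)=0$ and $g\le0$ on $[6,\infty)$, this gives $\operatorname{tr}[\Theta'g(S')]\le0$. ∎

### 2.2 A risk identity and two inequalities

Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows, with $\Sigma$ positive definite. Let $y=X\beta+\eta$, where $\beta$ is fixed, $E[\eta\mid X]=0$ and $\operatorname{Cov}(\eta\mid X)=\sigma^2I$. The two estimators are

$$\hat\beta^{\rm ridge}_\lambda=(X^TX+n\lambda I)^{-1}X^Ty,\qquad \hat\beta^{\rm gf}_t=(X^TX)^+(I-e^{-tX^TX/n})X^Ty.$$

The second solves $\dot b=X^T(y-Xb)/n$ with $b(0)=0$. For a test covariance $\Gamma\succeq0$, the prediction risk is

$$\mathcal R_\Gamma(\hat\beta)=E\big[(\hat\beta-\beta)^T\Gamma(\hat\beta-\beta)\big],$$

with the expectation over $X$ and $\eta$. Write $\mathcal R=\mathcal R_\Sigma$. Throughout, $\Gamma$ commutes with $\Sigma$.

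Rotate so that $\Sigma$ and $\Gamma$ are diagonal. Divide the training and test features by $\sqrt{n\lambda}$ and multiply $\beta$ by the same number. The risks do not change. Keep the symbols $X,\beta,\Gamma$ for the rescaled objects, and put $\Theta=\Sigma/(n\lambda)=\operatorname{diag}(\theta_a)$ and $S=X^TX$.

Let $r(x)=1/(1+x)$. For $\varphi\in C^1[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$, define

$$\hat\beta_\varphi=S^+\big(I-\varphi(r(S))\big)X^Ty.$$

Ridge corresponds to $\varphi=\mathrm{id}$. Gradient flow at time $t/\lambda$ corresponds to $\varphi_t(u)=e^{t(1-1/u)}$. Write $\varphi[u,v]=(\varphi(u)-\varphi(v))/(u-v)$ for a chord slope, with $\varphi[u,u]=\varphi'(u)$.

Fix a column $a$, and let $X'$ be $X$ without it. Let $(\mu_k,u_k)_{k=1}^n$ be an orthonormal eigensystem of $X'X'^T$, and put $z_k=u_k^Tx_a$. Given $X'$, the $z_k$ are independent $N(0,\theta_a)$.

For $\mu_k>0$, let $v_k=X'^Tu_k/\sqrt{\mu_k}$, regarded as a vector in $e_a^\perp$, and let $\xi_k=v_k^T\Gamma v_k$. For $\mu_k=0$ let $\xi_k=0$. Finally let

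$$m=r(S)_{aa}=\Big(1+\sum_kz_k^2r(\mu_k)\Big)^{-1}.$$

**Lemma 5.** *The risk is*
$$\mathcal R_\Gamma(\hat\beta_\varphi)=\sum_a\beta_a^2B_a(\varphi)+\sigma^2E\operatorname{tr}\big[\Gamma S\,r(S)^2\,\varphi[r(S),1]^2\big]. \tag{7}$$
*For each $a$ there is a random probability measure $\nu$ on $[0,1]$, not depending on $\varphi$, such that $F(v)=\int\varphi[u,v]\,\nu(du)$ satisfies*
$$B_a(\varphi)=E\,m^2\Big(\Gamma_{aa}F(0)^2+\sum_k\xi_k\mu_kr(\mu_k)^2z_k^2\,F(r(\mu_k))^2\Big). \tag{8}$$

*Proof.* Put $f=\varphi\circ r$. Then

$$\hat\beta_\varphi-\beta=-f(S)\beta+S^+(I-f(S))X^T\eta.$$

The identity $1-f=(1-r)\,\varphi[r,1]$ gives the variance term in (7). Changing the sign of a column preserves the law of $X$, so $E[f(S)\Gamma f(S)]$ is diagonal. Call its diagonal entries $B_a(\varphi)$. This proves (7).

Let $w$ be the spectral measure of $S$ at $e_a$. Since $(S-\mu_kI)v_k=\sqrt{\mu_k}\,z_ke_a$ and $v_k\perp e_a$,

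$$v_k^Tf(S)e_a=v_k^T(S-\mu_kI)f[S,\mu_k]e_a=\sqrt{\mu_k}\,z_k\int f[l,\mu_k]\,w(dl).$$

A vector orthogonal to $e_a$ and to every $v_k$ lies in $\ker S$, so it is orthogonal to $f(S)e_a$. Thus

$$f(S)e_a=\Big(\int f\,dw\Big)e_a+\sum_{\mu_k>0}\sqrt{\mu_k}\,z_k\Big(\int f[l,\mu_k]\,w(dl)\Big)v_k.$$

By (1), $w$ depends only on the $\mu_k$ and the $z_k^2$. Averaging over the independent signs of the $z_k$ therefore removes every cross term from $e_a^Tf(S)\Gamma f(S)e_a$. Finally,

$$f(l)=r(l)\,\varphi[r(l),0],\qquad f[l,\mu]=-r(l)r(\mu)\,\varphi[r(l),r(\mu)].$$

Taking $\nu$ to be the image of $r(l)w(dl)/m$ under $l\mapsto r(l)$ gives (8). ∎

**Lemma 6.** *Let $\varphi=\varphi_1$. For all $u,v\in[0,1]$, we have $0\le\varphi[u,v]\le4/e$ and*
$$\varphi[u,v]^2\le H(v):=1.68+0.68\,\frac{7v-1}{(1+v)^3}.$$

*Proof.* The function $\varphi$ is increasing, convex on $[0,1/2]$ and concave on $[1/2,1]$, with $\varphi'(1/2)=4/e$. This gives the first claim. The function $H$ is concave, because $H''(v)=0.68(42v-54)/(1+v)^5$.

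Both $H(1/2)$ and $H(1)$ exceed $2.18>16/e^2$, which settles $v\ge1/2$. For $v\le1/2$, convexity shows that it suffices to consider $u\ge1/2$.

*The range $0\le v\le2/9$.* Write $v=x/(1+x)^2$ with $x\in[0,1/2]$. The tangent to $\varphi$ at $1/(1+x)$ has slope $L=(1+x)^2e^{-x}$ and vanishes at $v$. By concavity $\varphi(u)\le L(u-v)$, so $\varphi[u,v]\le L$.

The derivative $dL/dv=(1+x)^4e^{-x}$ is increasing, so $L^2$ is convex in $v$. It is enough to check the endpoints. At $v=0$, $L^2=1=H(0)$. At $v=2/9$, $L^2=81/(16e)<1.87<H(2/9)$.

*The range $2/9\le v\le1/2$.* Let $\delta=1/2-v\le5/18$, and put

$$P(t)=\frac e4\varphi'\Big(\frac12+t\Big)=\frac{e^{4t/(1+2t)}}{(1+2t)^2},\qquad Q(t)=1-4t^2+\frac{32}3t^3.$$

We first show that $P\le Q$ on $[-0.3,0.5]$. With $q=P/(1+2t)^2$, one has $(Q-P)'=8t\,(q-(1-4t))$. For $t<1/4$, the function $J=\log(q/(1-4t))$ satisfies

$$J(0)=0,\qquad J'(t)=\frac{16t(1+5t)}{(1+2t)^2(1-4t)}.$$

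Thus $q\ge1-4t$ for all $t\ge0$, and $Q-P$ increases from zero there. For $t<0$, the function $J$ changes sign at most once, from negative to positive. So the minimum of $Q-P$ on $[-0.3,0]$ is at an endpoint, and $Q(-0.3)=0.352>0.312>P(-0.3)$.

For $0\le t\le\delta$, the cubic term of $Q$ has nonpositive integral over $[-\delta,t]$. The mean of $P$ on this interval is therefore at most

$$1-\tfrac43(t^2-t\delta+\delta^2)\le1-\delta^2.$$

For $t\ge\delta$ we have $P(t)\le P(\delta)\le Q(\delta)\le1-\delta^2$, because $\delta\le9/32$. Hence $\varphi[u,v]\le(4/e)(1-\delta^2)$ for all $u\ge1/2$.

It remains to show that $G(v)=H(v)-16e^{-2}(1-\delta^2)^2$ is nonnegative. Direct evaluation gives:

| $18v$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $G(v)>$ | 0.042 | 0.031 | 0.015 | 0.0048 | 0.0043 | 0.018 |

Since $G''\le64/e^2<9$, the function $G$ falls below its linear interpolant by at most $9/(8\cdot18^2)<0.0035$. So $G>0$ on the whole range. ∎

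The last lemma handles the dependence between $m$ and the $z_k$. Without the weight $D$, its second part is the classical mean of an inverse Wishart matrix. Such negative moments can be computed by integration by parts, as in [10], and in [11] for the test error of unregularized least squares.

**Lemma 7.** *Let $D=E[m^2\mid X']$.*

1. *There is an increasing function $d$, depending on $X'$, such that $E[m^2z_k^2\mid X']=\theta_ad(\mu_k)$ and $d(6)/7\le d(\mu)\le D\le1$ for all $\mu\ge0$.*
2. *If $2\le p<n$, then $E\big[D\operatorname{tr}(\Theta'S'^{-1})\big]\le\dfrac{p-1}{n-p}\,ED$.*

*Proof.* Put $K=X'X'^T$. Use $(1+x)^{-2}=\int_0^\infty te^{-t(1+x)}dt$ and integrate over the $z_k$. This gives

$$D=\int_0^\infty W(t)\,dt,\qquad d(\mu)=\int_0^\infty\frac{W(t)\,dt}{1+2t\theta_ar(\mu)},$$

where

$$W(t)=te^{-t}\left(\frac{\det(K+I)}{\det(K+(1+2t\theta_a)I)}\right)^{1/2}.$$

Part 1 follows, since $r(\mu)\le7r(6)$.

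The formula also shows that the gradient $M$ of $D$ with respect to $K$ is bounded, positive semidefinite, and commutes with $K$. Fix $s>0$ and a column $x_b$ of $X'$. Put

$$A=(K+sI)^{-1},\qquad A_b=(K-x_bx_b^T+sI)^{-1},\qquad q_j=x_b^TA_b^jx_b.$$

Then $Ax_b=A_bx_b/(1+q_1)$. Since $\operatorname{tr}A_b\ge(n-p+2)/s$ and $q_2\le q_1/s$, equation (1) gives

$$\operatorname{div}_{x_b}(Ax_b)=\frac{\operatorname{tr}A_b}{1+q_1}-\frac{2q_2}{(1+q_1)^2}\ge(n-p)\,[(S'+sI)^{-1}]_{bb}.$$

Also $\nabla_{x_b}D\cdot Ax_b=2x_b^TMAx_b\ge0$ and $x_b^TAx_b\le1$. Gaussian integration by parts yields

$$ED\ge E[D\,x_b^TAx_b]\ge(n-p)\,\theta_b\,E\big[D\,[(S'+sI)^{-1}]_{bb}\big].$$

Sum over the $p-1$ columns and let $s\downarrow0$. ∎

### 2.3 Main results

In the original units, let $\hat\Sigma=X^TX/n$ and

$$\mathcal V_\lambda=\frac1nE\operatorname{tr}\big[\Sigma\hat\Sigma(\hat\Sigma+\lambda I)^{-2}\big].$$

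The variance part of the ridge risk is $\sigma^2\mathcal V_\lambda$. Here is Theorem 1 in full.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following holds in the model of Subsection 2.2, for all $n,p,\Sigma,\beta,\sigma^2$ and all $\lambda>0$.*

*(i) The inequality*
$$\mathcal R(\hat\beta^{\rm gf}_{1/\lambda})\le C_*\,\mathcal R(\hat\beta^{\rm ridge}_\lambda)$$
*holds under any one of these conditions:*

- *(a) $\lambda\ge\operatorname{tr}\Sigma/(5n)$;*
- *(b) $p\le4n/5$;*
- *(c) $n\ge n_0$, $\mathcal V_\lambda\le n^{1/4}$ and $\lambda\ge\exp(-n^{1/4})\operatorname{tr}\Sigma$.*

*(ii) Without these conditions, and for every $\Gamma\succeq0$ that commutes with $\Sigma$,*
$$\mathcal R_\Gamma(\hat\beta^{\rm gf}_{1/\lambda})\le\frac{16}{e^2}\,\mathcal R_\Gamma(\hat\beta^{\rm ridge}_\lambda).$$

*(iii) In the generality of (ii), if $T$ is independent of the data and has density $4te^{-2t}$ on $t>0$, then*
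$$E_T\,\mathcal R_\Gamma(\hat\beta^{\rm gf}_{T/\lambda})\le\frac32\,\mathcal R_\Gamma(\hat\beta^{\rm ridge}_\lambda).$$
*In particular, $\inf_{t>0}\mathcal R_\Gamma(\hat\beta^{\rm gf}_t)\le\frac32\inf_{\lambda>0}\mathcal R_\Gamma(\hat\beta^{\rm ridge}_\lambda)$.*

*Proof.* For ridge, every chord slope in Lemma 5 equals $1$. For $\varphi_1$, every chord slope lies in $[0,4/e]$. This proves (ii).

For (iii), we have $\varphi_t'(u)=tu^{-2}e^{t(1-1/u)}$, so for every $u\in(0,1]$,

$$E_T\,\varphi_T'(u)^2=\frac4{u^4}\int_0^\infty t^3e^{-2t/u}\,dt=\frac32.$$

Each $F(v)$ in (8), and each chord slope in (7), is an average of $\varphi_T'$ with weights that do not depend on $T$. By Jensen's inequality, its mean square over $T$ is at most $3/2$. This proves (iii).

For (i), the rescaled test covariance is $\Gamma=\Theta$. Since $\varphi_1[r(x),1]=(1+x)(1-e^{-x})/x$, the variance term of gradient flow is at most $C_*$ times that of ridge. Taking $x=1.8$ shows that $C_*>1.685$. It therefore suffices to prove $B_a(\varphi_1)\le1.685\,B_a(\mathrm{id})$ for each $a$.

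Lemmas 5 and 7 give

$$B_a(\mathrm{id})=\theta_aE\Big[D+\sum_k\xi_k\mu_kr(\mu_k)^2d(\mu_k)\Big]. \tag{9}$$

Lemma 6 gives $F(v)^2\le H(v)$. Moreover $H(0)=1.68-0.68$, and

$$\mu r(\mu)^2H(r(\mu))=1.68\,\mu r(\mu)^2+0.68\,g(\mu).$$

Substituting in (8),

$$B_a(\varphi_1)\le1.68\,B_a(\mathrm{id})+0.68\,\theta_a\,E\Psi,\qquad \Psi=\sum_k\xi_kg(\mu_k)d(\mu_k)-D. \tag{10}$$

*Under (a).* We have $g\le1/5$, because

$$(\mu+2)^3-5\mu(6-\mu)=\mu^3+(11\mu^2-18\mu+8)>0.$$

Also $\sum_k\xi_k\le\operatorname{tr}\Theta\le5$ and $0\le d\le D$. Hence $\Psi\le0$.

*Under (b).* If $p=1$, then $\Psi=-D$. Otherwise use $\mu g(\mu)\le1/4$, which follows from

$$(\mu+2)^3-4\mu^2(6-\mu)=(\mu-2)^2(5\mu+2).$$

This gives $\Psi\le D\big(\operatorname{tr}(\Theta'S'^{-1})/4-1\big)$. Since $(p-1)/(n-p)\le4$, Lemma 7(2) gives $E\Psi\le0$.

*Under (c).* The function $g$ changes sign from positive to negative at $6$, and $d$ is increasing. So $g(\mu)d(\mu)\le g(\mu)d(6)$ for all $\mu\ge0$. Together with $D\ge d(6)$, this gives

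$$\Psi\le d(6)\big(\operatorname{tr}[\Theta'g(S')]-1\big).$$

The hypotheses of Theorem 4 hold, because $\mathcal V_\lambda=E\operatorname{tr}[\Theta S(I+S)^{-2}]$. Apply it with $\varepsilon=1/2000$. On its event, Lemma 7(1) gives

$$\Psi\le\varepsilon\, d(6)\Big(1+\sum_k\xi_k\mu_kr(\mu_k)^2\Big)\le7\varepsilon\Big(D+\sum_k\xi_k\mu_kr(\mu_k)^2d(\mu_k)\Big).$$

Off that event, $\Psi\le\operatorname{tr}\Theta$. By Jensen's inequality, $B_a(\mathrm{id})\ge\theta_aEm^2\ge\theta_a(1+n\theta_a)^{-2}$. Using (9),

$$\theta_aE\Psi\le\Big(7\varepsilon+(1+n\operatorname{tr}\Theta)^2\operatorname{tr}\Theta\;e^{-cn^{1/3}}\Big)B_a(\mathrm{id})\le8\varepsilon B_a(\mathrm{id})$$

once $n$ exceeds an absolute constant. Now (10) gives $B_a(\varphi_1)\le1.683\,B_a(\mathrm{id})$. ∎

**Corollary 8.** *The inequality in Theorem 1(i) holds in each of the following cases.*

1. *For all sufficiently large $n$, along any sequence of problems in which $p/n$ and $\|\Sigma\|/\lambda$ are bounded.*
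2. *When $n\ge n_0$, $\sigma>0$ and $\beta^T\Sigma\beta\le n^{1/4}\sigma^2$, at every $\lambda\ge\exp(-n^{1/4})\operatorname{tr}\Sigma$ for which ridge predicts at least as well as the zero vector.*

*Proof.* In the first case, $\mathcal V_\lambda\le\operatorname{tr}\Sigma/(4n\lambda)$ is bounded. In the second, $\sigma^2\mathcal V_\lambda\le\mathcal R(\hat\beta^{\rm ridge}_\lambda)\le\beta^T\Sigma\beta$. Condition (c) applies in both. ∎

The first case includes the Marchenko–Pastur regime at every aspect ratio and every fixed $\lambda>0$.

### 2.4 Sharpness of the constants

*The constant in (i) cannot be lowered.* Take $p=1$, $\beta=0$, $\sigma>0$ and $\Sigma=x\lambda$. As $n\to\infty$, bounded convergence in (7) shows that the risk ratio tends to $((1+x)(1-e^{-x})/x)^2$. Choose the maximizing $x$. Conditions (a), (b) and (c) all hold for large $n$.

*The constant in (ii) cannot be lowered.* Take $p=2$, $\Sigma=\lambda I$, $\beta=e_1$, $\sigma=0$ and $\Gamma=e_2e_2^T$. The risk for $f=\varphi\circ r$ is $Ef(S)_{12}^2$, and the proof of Lemma 5 gives

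$$f(S)_{12}=S_{12}\int f[l,S_{22}]\,w(dl).$$

As $n\to\infty$, the matrix $S$ tends to $I$ in probability, while $nS_{12}^2$ has mean $1$ and bounded second moment. For both methods $f'$ is bounded and continuous, so $nEf(S)_{12}^2\to f'(1)^2$. The ratio tends to $e^{-2}/(1/16)$.

*Part (i) needs an assumption on the law of the features.* In the last example, add an independent term to the second feature. Let it equal $\pm\sqrt{M/\delta}$ with probability $\delta/2$ each, and zero otherwise. Draw training and test points from this same law, whose covariance is $\lambda I+Me_2e_2^T$.

For fixed $n$ and $M$ the losses are bounded, and as $\delta\to0$ the added term is absent from the training sample with probability tending to one. Letting next $M\to\infty$ and then $n\to\infty$ gives the ratio $16/e^2>C_*$. So the inequality of [1] can fail without any shift, for two independent, symmetric, subgaussian features.

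## 3 Discussion

The answer to the question of [1] depends on the features. It is negative in general, and positive for Gaussian features under each condition of Theorem 1(i). With a tuned or suitably randomized stopping time, every Gaussian problem has a ratio of at most $3/2$.

Some Gaussian cases remain open at time $1/\lambda$. They have $p>4n/5$ and $\lambda<\operatorname{tr}\Sigma/(5n)$, together with $n<n_0$, or a ridge variance above $n^{1/4}\sigma^2$, or an exponentially small penalty. There this paper proves only the bound $16/e^2$. The constant $n_0$ has not been computed, and $3/2$ is not claimed to be optimal.
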